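# A Last-Loss Proof of the Quasi-Convergence Theorem for Abstract Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leung, Duan, Xu, and Wong showed that an abstract evolutionary algorithm (AEA) is quasi-convergent if its selection pressure is bounded away from zero, its aggregating rates have a divergent sum, and a loss rate formed from its selection intensity and scattering rate is negligible relative to the aggregating rate. This paper gives a short proof under the same hypotheses. A run that lacks a satisfactory individual is classified by the last time it lost one, and the resulting sum telescopes. No recursion or lemma on sequences is needed. The proof includes the speed estimate, with one misprint corrected. We also prove the companion convergence theorem for strong evolution operators, with its speed estimate expressed through the optimal set. An example shows that both estimates are false as originally printed.**

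***Index Terms*—Abstract evolutionary algorithm, aggregating rate, last-exit decomposition, nonelitist selection, quasi-convergence, scattering rate.**

## I. Introduction

An evolutionary algorithm without elitism can find an optimum and later discard it. Its convergence therefore depends on a comparison between the chance of finding good individuals and the chance of losing them. Leung, Duan, Xu, and Wong [5] made this comparison for a general model with time-dependent operators, the abstract evolutionary algorithm (AEA). Their main result [5, Theorem 3.1] gives three conditions under which the population contains a satisfactory individual with probability tending to one.

Earlier arguments for results of this kind fall into three groups.

The first treats elitist algorithms. Nothing is ever lost, so a run fails only if every generation fails, and the probability of this is bounded by a product. This argument is found in Rudolph [8], in Gomez and Rivera [3] for time-dependent operators, and in the survey [6]. It is very short, but it does not cover nonelitist algorithms.

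The second uses martingales or general Markov chain criteria. Rudolph [7] gave supermartingale conditions for nonelitist strategies, and He and Yu [4] gave necessary and sufficient conditions for convergence.

The third derives and then solves a recursive inequality. In [5], two total-probability decompositions and an auxiliary level set lead to a recursion for the failure probability. A separate lemma on three real sequences then shows that this probability tends to zero. Doerr [2, Lemma 3] treats the same type of recursion, with constant coefficients, in drift analysis. The proof in [5] is the closest earlier work, and we know of no shorter published proof of its theorem.

This paper shows that the elitist argument proves the nonelitist theorem as well, provided it is started at the right time. There are two points.

- After the *last* loss of a satisfactory individual, a failing run must fail in every generation, so the elitist product bound applies from then on.
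- The probability of a loss is a small multiple of the probability of a discovery, so the sum over the possible times of the last loss telescopes.

Splitting a path at its last visit to a set is the classical last-exit decomposition of Markov chain theory [1]. Our contribution is its use to simplify the proof of this theorem. No result from the literature is used in the proofs.

Section II recalls the model. Section III proves the quasi-convergence theorem and the companion convergence theorem. Section IV shows why the two printed speed estimates need correction and derives a polynomial rate. Section V concludes the paper.

## II. The Abstract Evolutionary Algorithm

All definitions in this section are those of [5].

### A. Optimization Problem

A nonconstant fitness function $g$ is to be maximized over a discrete space $\Omega$. As in [5], the maximum is attained. Let $B^*$ be the set of maximizers.

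*Definition 2.1:* A nonempty set $B\subset\Omega$ is *satisfactory* if $g(a)>g(b)$ whenever $a\in B$ and $b\notin B$. The family of these sets is denoted by $\mathcal T$.

The set $B^*$ is satisfactory and is contained in every satisfactory set.

### B. The Axiomatic Model

A population is an element $X\in\Omega^N$, and its members are counted with multiplicity. We say that $X$ *meets* $B$ if $X\cap B\ne\emptyset$, and that it *misses* $B$ otherwise. Given $X$, let $M$ be its highest fitness. For any population $Y$, let $Y_M$ consist of the members of $Y$ with fitness $M$.

*Axiom 2.1 (Selection Operator):* A random map $S:\Omega^N\to\Omega^N$ is a selection operator if:

1. every member of $S(X)$ is a member of $X$;
2. for some $p>0$, $\Pr[|S(X)_M|>p+|X_M|]>0$ whenever $|X_M|<N$;
3. for every $X$ and $p>0$, the probability $\Pr[|S(X)_M|>p]$ is at least its infimum over the populations with a single fittest member.

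*Axiom 2.2 (Evolution Operator):* A random map $E:\Omega^N\to\Omega^N$ is an evolution operator if $E(X)$ meets $B$ with positive probability for all $X$ and all $B\in\mathcal T$. It is *strong* if, in addition, $|E(X)\cap B|\ge|X\cap B|$ always has positive probability.

*Axiom 2.3 (AEA):* An AEA is a process
$$X^{(t)}=E(t)\circ S(t)\big(X^{(t-1)}\big),\qquad t\ge1,$$
where each selection operator $S(t)$ and each evolution operator $E(t)$ uses fresh randomness. The distribution of $X^{(0)}$ is arbitrary.

*Definition 2.2:* The selection pressure, selection intensity, and uniform selection intensity of $S=S(t)$ are
$$\begin{aligned}
P_t&=\sup\{p>0:\ \Pr[|S(X)_M|\ge p+1]>0,\ |X_M|=1\},\\
I_t&=\inf\{\Pr[|S(X)_M|\ge P_t+1]:\ |X_M|=1\},\\
U_t&=\inf\{\Pr[|S(X)_M|>|X_M|]:\ |X_M|<N\}.
\end{aligned}$$

*Definition 2.3:* The aggregating, scattering, and stability rates of $E=E(t)$ are
$$\begin{aligned}
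A_t&=\inf\{\Pr[E(X)\text{ meets }B]:\ X\text{ misses }B,\ B\in\mathcal T\},\\
S_t^{(r)}&=\sup\{\Pr[E(X)\text{ misses }B]:\ |X\cap B|\ge r,\ B\in\mathcal T\},\\
ST_t&=\inf\{\Pr[|E(X)\cap B|\ge|X\cap B|]:\ X\in\Omega^N,\ B\in\mathcal T\}.
\end{aligned}$$
As in [5], $A_t$ is taken to be positive.

### C. Convergence Definitions

*Definition 2.4:* An AEA is *quasi-convergent* if $\Pr[X^{(t)}\text{ meets }B]\to1$ for every $B\in\mathcal T$. It is *convergent* if $\Pr[X^{(t)}\subset B]\to1$ for every $B\in\mathcal T$.

## III. Global Convergence for AEAs

### A. Quasi-Convergence

*Theorem 3.1 (Quasi-Convergence):* Let $m>0$, and put $\delta_t=1-I_t\big(1-S_t^{(m+1)}\big)$. An AEA is quasi-convergent if:

1. $P_t\ge m$ for all $t$;
2. $\delta_t/A_t\to0$;
3. $\sum_t A_t=\infty$.

More precisely, let $\epsilon>0$, and let the integers $R\ge1$ and $T\ge0$ satisfy
$$\frac{\delta_t}{A_t}<\frac\epsilon2\quad(t\ge R),\qquad \prod_{t=R}^{R+T}(1-A_t)<\frac\epsilon2. \tag{1}$$
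Then $\Pr[X^{(n)}\text{ meets }B]>1-\epsilon$ for all $B\in\mathcal T$ and all $n\ge R+T$.

*Proof:* Fix $B\in\mathcal T$. The following bounds hold conditionally on the whole history up to time $t-1$.

(a) *If $X^{(t-1)}$ misses $B$, then $X^{(t)}$ misses $B$ with probability at most $1-A_t$.* Selection creates no new individuals, so the selected population misses $B$, and the definition of $A_t$ applies to it.

(b) *If $X^{(t-1)}$ meets $B$, then $X^{(t)}$ misses $B$ with probability at most $\delta_t$.* In this case all the fittest members of $X^{(t-1)}$ lie in $B$. The pressure $P_t$ is an integer, because $|S(X)_M|$ is a count. By part 3 of Axiom 2.1 with $p=P_t$, selection therefore returns at least $P_t+1\ge m+1$ members of $B$ with probability at least $I_t$. The evolved population then meets $B$ with probability at least $1-S_t^{(m+1)}$.

Now fix $n\ge R+T$, and put $Q_t=\prod_{s=t+1}^{n}(1-A_s)$, with $Q_n=1$. By (a), a run that misses $B$ at time $t$ continues to miss it through time $n$ with probability at most $Q_t$.

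Suppose that $X^{(n)}$ misses $B$. Either the run misses $B$ at all times $R-1,\dots,n$, or it has a last loss at some $t\in\{R,\dots,n\}$, meaning that it meets $B$ at time $t-1$ and misses it at all times $t,\dots,n$. The first event has probability at most $Q_{R-1}$. By (b), a last loss at time $t$ has probability at most $\delta_tQ_t$. Since $A_tQ_t=Q_t-Q_{t-1}$, (1) gives
$$\Pr[X^{(n)}\text{ misses }B]\ \le\ Q_{R-1}+\sum_{t=R}^n\delta_tQ_t\ \le\ Q_{R-1}+\frac\epsilon2\sum_{t=R}^n(Q_t-Q_{t-1})\ \le\ Q_{R-1}+\frac\epsilon2\ <\ \epsilon. \tag{2}$$

For every $\epsilon>0$, condition 2 supplies an $R$ as in (1). Condition 3 then supplies $T$, because $1-A_t\le e^{-A_t}$. Hence the AEA is quasi-convergent. □

*Remark 3.1:* Bounds (a) and (b) correspond to inequalities (4) and (10) of [5]. Working from a fixed parent population removes the auxiliary set and the displays (5)–(9) used there. Our display (2) then replaces the decomposition (3), the recursion (11), and all of Lemma 3.1 of [5]. The first bound in (2) could also be reached by unrolling that recursion. Here each of its terms is read off directly from an event.

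*Remark 3.2:* The statement in [5] has $\prod A_t$ where (1) has $\prod(1-A_t)$. This is a misprint. The proof in [5] applies its lemma to the factors $1-A_t$, and the application in [5, Theorem 4.1] uses the same factors. Example 4.1 shows that the literal version is false. Apart from this correction, Theorem 3.1 contains the whole of [5, Theorem 3.1].

### B. Convergence

The companion result [5, Theorem 3.2] follows by counting optimal individuals.

*Theorem 3.2 (Convergence):* Suppose that an AEA is quasi-convergent, that every $E(t)$ is strong, and that $U_t\,ST_t\to1$. Then the AEA is convergent, and for every $B\in\mathcal T$,
$$\Pr[X^{(t+N)}\subset B]\ \ge\ \Big(\prod_{s=t+1}^{t+N}U_s\,ST_s\Big)\Pr[X^{(t)}\text{ meets }B^*]. \tag{3}$$

*Proof:* Let $k_s=|X^{(s)}\cap B^*|$. If $k_{s-1}\ge1$, the fittest members of $X^{(s-1)}$ are exactly its members in $B^*$. Selection increases their number with probability at least $U_s$ when $k_{s-1}<N$, and it preserves their number when $k_{s-1}=N$. Evolution then avoids decreasing this number with probability at least $ST_s$.

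Thus, given any history with $k_{s-1}\ge1$, we have $k_s\ge\min\{k_{s-1}+1,N\}$ with probability at least $U_s\,ST_s$. After $N$ such steps the population lies in $B^*\subset B$, which proves (3). Each of the $N+1$ factors on the right of (3) tends to one. □

*Remark 3.3:* The idea of gaining one individual per generation is from [5], where (3) is stated with $B$ in place of $B^*$ on the right. However, $U_s$ controls the number of fittest members, and this can differ from the number of members in $B$. The printed estimate is valid for $B=B^*$ but can fail for other sets, as the next section shows.

## IV. Examples and Applications

### A. The Printed Speed Estimates

*Example 4.1:* Let $\Omega=\{0,1,2,3,4\}$, $g(x)=x$, $N=3$, and $X^{(0)}=(1,0,0)$. The following operators are used at every time.

- Selection leaves constant populations unchanged. In any other population, it overwrites one member of the second-highest value present with a copy of a fittest member.
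- Evolution replaces one fittest member $x$ by a uniformly random element of $\{x,\dots,4\}$.

We have $|S(X)_M|=\min\{|X_M|+1,3\}$, and evolution never lowers a member. Hence the axioms hold, evolution is strong, and
$$P_t=I_t=U_t=ST_t=1,\qquad A_t=\tfrac15,\qquad S_t^{(2)}=0.$$
The hypotheses of both theorems are satisfied, with $m=1$ and $\delta_t=0$.

First take $\epsilon=1/10$ and $R=T=1$. Then $A_1A_2=1/25<\epsilon/2$, so the printed estimate in [5, Theorem 3.1] asserts that $X^{(3)}$ misses $\{4\}$ with probability less than $1/10$. But while the value $4$ is absent, each generation produces it with probability at most $1/2$. The true probability is therefore at least $1/8$.

Next take $B=\{1,2,3,4\}$ and $t=1$. Since $X^{(1)}$ surely meets $B$, the printed estimate in [5, Theorem 3.2] asserts that $X^{(4)}\subset B$ with probability one. But, up to the order of members, the path
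$$(1,0,0)\to(2,1,0)\to(3,2,0)\to(4,3,0)\to(4,4,0)$$
has probability $\frac14\cdot\frac13\cdot\frac12>0$.

*Remark 4.1:* Neither failure depends on the scattering rate being zero. Replace the output of $E(t)$, with probability $\theta/t$, by a uniformly random population. The scattering rate becomes positive, and the hypotheses of both theorems still hold for small $\theta>0$. Both strict violations persist by continuity in $\theta$.

### B. Polynomial Schedules

The first inequality in (2) uses only condition 1, and it holds for all $n\ge R\ge1$. It can therefore be applied directly to a given schedule.

*Corollary 4.1:* Suppose that $P_t\ge m>0$ for all $t$, and that $A_t\ge a/t$ and $\delta_t\le Ct^{-1-b}$ for all $t\ge R$, where $a,b,C>0$. Then, uniformly in $B\in\mathcal T$,
$$\Pr[X^{(n)}\text{ misses }B]=\begin{cases}O\big(n^{-\min\{a,b\}}\big),&a\ne b,\\ O\big(n^{-a}\ln n\big),&a=b.\end{cases}$$

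*Proof:* For $R-1\le t\le n$,
$$Q_t\le\exp\Big(-a\sum_{s=t+1}^n\frac1s\Big)\le\Big(\frac{t+1}{n+1}\Big)^a.$$
The first bound in (2) is thus at most $n^{-a}\big(R^a+2^aC\sum_{t=R}^n t^{a-b-1}\big)$, which has the stated order. □

## V. Conclusion

Under the three conditions of [5], quasi-convergence of an AEA follows from two one-generation bounds and one telescoping sum over the time of the last loss. The same sum gives the corrected speed estimate. If the evolution operators are also strong and $U_t\,ST_t\to1$, counting optimal individuals gives convergence.

The aggregating rates enter the last-loss decomposition only through a bound on how long a run can keep missing a satisfactory set. Replacing the product $Q_t$ by a multigeneration bound is a natural way to study operators that cannot reach such a set in one step, a limitation of the model noted in [5].
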